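# Sequential Tests That Hide Who Took Part: Privacy, Error Rates, and Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential test publishes a decision and a sample size. Existing private sequential tests protect the value of one observation at a fixed position in the data stream. A patient in a clinical trial may care just as much about hiding that she took part, and had she stayed away, every later patient would have moved up one place. We ask how many samples a test needs in order to be $\epsilon$-differentially private under the insertion or deletion of one observation.

We answer this for every pair of simple hypotheses with common support. As both error rates vanish at comparable exponential speeds, the optimal expected sample size under the alternative is $(1+o(1))\log(1/\alpha)/R$, where $\alpha$ is the Type I error. Here $R$ is the best drift of a log-likelihood ratio truncated to $[R-\epsilon,\epsilon]$, so the truncation window depends on the rate it produces. Under a regularity condition that always holds for Gaussian means, the next term is an explicit constant times $(\log(1/\alpha))^{1/3}$. No such term appears when only values are protected. One explicit test attains both terms under both hypotheses. These results follow from a non-asymptotic private counterpart of the Wald–Wolfowitz theorem.

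## 1 Introduction

Wald's sequential probability ratio test (SPRT) [Wal45] reads observations until their log-likelihood ratio leaves an interval. Among tests with the same error rates, it has the smallest expected sample size under both hypotheses [WW48]. This matters in clinical trials, where each observation is a patient. For the same reason, the output of the test should not reveal much about any one observation.

Zhang, Mei and Cummings [ZMC22] proposed a private version, PrivSPRT. It truncates each log-likelihood ratio to $[-A,A]$ and compares the noisy running sum with noisy thresholds. They note that the database of a sequential test has random size, and they call two databases neighbors if they differ in one entry. In their analysis and in later work, this means that one entry is *substituted* for another.

For databases of variable size, the other standard convention is to *add or remove* an entry. This is the comparison a patient makes when deciding whether to enroll. It behaves unusually in a sequential trial. If she declines, a trial that reports $t$ patients still contains $t$ patients, and one of them would otherwise never have been seen. A deletion near the start of the stream thus admits a new observation at the end.

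What is the optimal sequential test under this relation? Two answers suggest themselves. For a static sum, add/remove privacy lets each term range over $[-\epsilon,\epsilon]$. For a running sum, a deletion removes one term and admits another, so the terms must be confined to a window of width $\epsilon$. We show that neither answer is correct in general.

### 1.1 Our contribution

We call a test *$\epsilon$-edit-private* if its decision and sample size are $\epsilon$-differentially private under one insertion or deletion. We construct such a test, EditSPRT, with prescribed error rates (Theorems 1 and 5), and prove three optimality results.

First, we identify a statistic $V_t$ that plays the role of the log-likelihood ratio for edit-private tests. Up to logarithmic shifts in the level, every such test must wait until $V_t$ reaches $\log(1/\alpha)$, and EditSPRT waits no longer (Theorem 2 and Corollary 3).

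Second, the optimal expected sample size under $H_1$ is asymptotically $\log(1/\alpha)/R$, where

$$
R=\sup\big\{\mathbb E_1 g:\ \mathbb E_0e^{g}\le 1,\quad \mathbb E_1g-\epsilon\le g\le\epsilon\big\}\tag{1}
$$

and $g$ ranges over bounded functions of one observation.

Third, we find the second-order term, which has cube-root order, together with its exact constant. Both asymptotic results are in Theorem 4.

### 1.2 Related work

The closest work concerns substitution. After [ZMC22], Michel, Basu and Kaufmann [MBK25] gave a calibrated private SPRT that is optimal within a constant factor for close Bernoulli hypotheses. Jacobsen et al. [JGB+26] found the exact growth rate $\mathfrak R_\epsilon$ of private e-values. They derived a lower bound for sequential tests and matched it within a constant factor. For our problem these techniques point only to a rate between $\mathfrak R_\epsilon$ and $\mathfrak R_{2\epsilon}$, and those two numbers can differ by a factor close to two.

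Andersson et al. [ACHS26] study streams in which one person's participation shifts later entries, and we take the term "edit" from them. They consider continual counting. We know of no earlier optimality result for testing under this relation.

Several of our tools are borrowed. Truncated likelihood ratios and the contaminated density $h_\theta$ below are due to Huber [Hub65]. Canonne et al. [CKM+19] brought truncation, and coupling through an intermediate distribution, to private testing. Saha and Ramdas [SR26] show that truncation is optimal for a prescribed window. Our proposal step is AboveThresh [DNR+09] with Gumbel noise, whose output probabilities were computed by Durfee [Dur23]. Our statistic $F_t$ is in the spirit of the Lipschitz extensions used in [KNRS13]. Cube-root corrections for the extremum of a process with a curved mean go back to [Bar75, DS85, Gro89].

## 2 Preliminaries

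### 2.1 Sequential hypothesis testing

The data form an infinite stream $x=(x_1,x_2,\dots)$. Under $H_i$ the entries are i.i.d. with density $f_i$, and we write $\Pr_i$ and $\mathbb E_i$ accordingly. We assume that $f_0$ and $f_1$ are strictly positive and define different distributions. Put $\Lambda=\log(f_1/f_0)$ and $p_i=\Pr_i[\Lambda>0]$. The total variation distance is $v=p_1-p_0>0$.

A sequential test is a randomized rule that outputs a sample size $T$ and a decision $d\in\{0,1\}$. The probability of the output $(t,d)$ may depend only on $x_1,\dots,x_t$. The test has *error rates $(\alpha,\beta)$* if $\Pr_0[d=1]\le\alpha$ and $\Pr_1[d=0]\le\beta$.

A *score* is a function $g$ of one observation with $\mathbb E_0e^g\le1$. Its *drift* is $\mathbb E_1g$. The SPRT uses the score $\Lambda$, which has the largest possible drift, $D_{KL}(f_1\|f_0)$.

### 2.2 Differential privacy

Two streams are *edit neighbors* if one is obtained from the other by deleting a single entry. We apply the definition of [DMNS06] to this relation.

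**Definition 1 (Edit privacy).** A sequential test $\mathcal M$ is $\epsilon$-edit-private if, for all edit neighbors $x,x'$ and all sets $\mathcal S$ of outputs,
$$\Pr[\mathcal M(x)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(x')\in\mathcal S].$$

The definition makes no assumption on how the stream was generated. It implies Rényi privacy of every order for the same neighbors. Our lower bounds apply to the pure definition only.

A substitution is a deletion followed by an insertion, so edit privacy implies substitution privacy with parameter $2\epsilon$. The substitution rate of [JGB+26] can be written as
$$\mathfrak R_\epsilon=\max\{\mathbb E_1g:\ g\text{ is a score},\ \sup g-\inf g\le\epsilon\}.$$
We use it only for comparison.

## 3 Edit-Private Sequential Hypothesis Testing

Section 3.1 describes the algorithm and Section 3.2 states its guarantees. The proofs are in Appendix A.

### 3.1 EditSPRT algorithm

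The idea is easiest to see with a single score of drift $R$ and values in $[R-\epsilon,\epsilon]$. Follow the running maximum of its partial sums, but let the statistic rise by at most $R$ per step. Deleting a favorable observation lowers the statistic by at most $\epsilon$. Deleting an unfavorable one raises it by at most $\epsilon-R$, and the newly admitted observation adds at most $R$ more. The sensitivity is therefore $\epsilon$, although the window has width $2\epsilon-R$. To obtain the second-order term as well, we use a family of windows.

**The scores.** For $\theta\in[0,1]$, define
$$
h_\theta=\max\{(1-\theta)f_1,\ \lambda_\theta f_0\},\qquad
q_\theta=\min\{C_\theta h_\theta,\ e^\epsilon f_0\},\qquad
g_\theta=\log\frac{q_\theta}{f_0}.
$$
The constants $\lambda_\theta$ and $C_\theta$ are chosen so that $h_\theta$ and $q_\theta$ are densities, with $\lambda_\theta=0$ at $\theta=0$.

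For $\theta>0$, the integral of $h_\theta$ is a convex nondecreasing function of $\lambda$ that rises from $1-\theta$ to $\infty$. The integral of $q_\theta$ is a concave nondecreasing function of $C$ that rises from $0$ to $e^\epsilon$. Each crosses $1$ exactly once. Hence the constants are unique and continuous on $(0,1]$, with $\lambda_\theta\ge\theta$ and $C_\theta\ge1$.

Set $A_\theta=-\log(C_\theta\lambda_\theta)$. Then $A_\theta\ge0$, since otherwise $q_\theta>f_0$ everywhere. The function $g_\theta$ is $\Lambda+\log(C_\theta(1-\theta))$ truncated to $[-A_\theta,\epsilon]$, and $\mathbb E_0e^{g_\theta}=1$. At $\theta=1$, both $g_\theta$ and $A_\theta$ vanish. At $\theta=0$ we have $A_\theta=\infty$, and we use the convention $0\cdot\infty=0$.

**The statistics.** Let $\ell_s(\theta)=\sum_{i\le s}g_\theta(x_i)$ and $M_s(\theta)=\max_{0\le s'\le s}\ell_{s'}(\theta)$. For $t\ge1$, define
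$$
V_t=\min_{0\le k\le t}B_{t,k},\qquad B_{t,k}=\ell_{t-k}(k/t)+k\,(\epsilon-A_{k/t}),\tag{2}
$$
$$
F_t=\max_{0\le j\le t}\ \min_{0\le k\le t-j}\Big\{M_{t-k}\big(\tfrac{j+k}{t}\big)+k\,\big(\epsilon-A_{(j+k)/t}\big)\Big\}.\tag{3}
$$
Suppose that $k$ unfavorable observations are inserted, pushing the last $k$ real ones out of the sample. Then $B_{t,k}$ is the evidence that remains, plus the privacy cost $k\epsilon$ of the insertions. The statistic $F_t$ dominates $V_t$ and has sensitivity $\epsilon$. We write $\tilde V_t,\tilde F_t,\tilde R$ for the same objects with the hypotheses exchanged.

Given target error rates $\alpha,\beta\in(0,1)$, set
$$
N=\Big\lceil\frac{16\log(4/\min\{\alpha,\beta\})}{v\min\{v,\epsilon\}}\Big\rceil,\qquad
b=\log\frac{N^3}{\alpha},\qquad a=\log\frac{N^3}{\beta},\tag{4}
$$
and let $\psi(y)=1-(1+y)^{-1/6}$.

> **Algorithm 1: EditSPRT$(x,f_0,f_1,\epsilon,\alpha,\beta)$**
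>
> Set $W=1$. For $t=1,\dots,N$, read $x_t$ and perform the following for $d=1$ and then for $d=0$.
>
> 1. Set $G=F_t-b$ if $d=1$, and $G=\tilde F_t-a$ if $d=0$.
> 2. Set $w=N^{-2}e^{G/6}$ and $\pi=w/(W(W+w))$. Then replace $W$ by $W+w$.
> 3. With probability $w/W$, *propose* to stop. Otherwise continue the loop.
> 4. After a proposal, *confirm* it with probability $\psi(e^G/\pi)$ and halt with output $(t,d)$. If it is not confirmed, go to the fallback.
>
> **Fallback** (also used if there is no proposal). Read the stream up to $x_N$. Output $(N,1)$ if
> $$\#\{i\le N:\Lambda(x_i)>0\}+\mathrm{Lap}(4/\epsilon)>N(p_0+p_1)/2,$$
> and output $(N,0)$ otherwise.

**Comparing to standard AboveThresh.** The usual AboveThresh divides its budget between threshold noise and query noise, which costs a constant factor in the error exponent. Here the probability of a confirmed stop is $\pi\psi(e^G/\pi)$, which behaves like a smoothed minimum of $\pi$ and $e^G$. Its privacy loss is at most the larger of their two losses. So $\pi$ can control the timing while $e^G$ controls the error rate with the full budget.

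### 3.2 Theoretical results on privacy, sample size, and error rates

**Privacy.** The guarantee holds on every stream and does not degrade with the horizon. The proof is in Appendix A.1.

**Theorem 1 (Privacy).** *EditSPRT is $\epsilon$-edit-private.*

**Sample size.** Define the non-private passage time
$$\tau(u)=\min\big(\{t\ge1:V_t\ge u\}\cup\{N\}\big).$$
It bounds the sample size of EditSPRT from above and that of every competitor from below. The proof is in Appendix A.2.

**Theorem 2 (Sample size).**

*(a) EditSPRT satisfies*
$$\mathbb E_1[T]\le\mathbb E_1\big[\tau\big(\log\tfrac1\alpha+21\log N\big)\big]+3.$$

*(b) Every $\epsilon$-edit-private test $(T',d')$ with error rates $(\alpha',\beta')$ satisfies*
$$\mathbb E_1[T']\ge\mathbb E_1\big[\tau\big(\log\tfrac1{\alpha'}-3\log N\big)\big]-1-N\beta'.$$

*Both bounds hold under $H_0$ with $\tilde V_t$ in place of $V_t$ and the two error rates exchanged.*

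Equating the two levels gives an approximate Wald–Wolfowitz property. Recall that $N$ is only logarithmic in the inverse error rates.

**Corollary 3.** *If an $\epsilon$-edit-private test $(T',d')$ has error rates $(\alpha N^{-24},\beta N^{-24})$, then EditSPRT satisfies $\mathbb E_i[T]\le\mathbb E_i[T']+5$ for both $i=0$ and $i=1$.*

We next evaluate the passage time. Let $\mu_\theta=\mathbb E_1g_\theta$. We call $(f_0,f_1,\epsilon)$ *regular* if the following two conditions hold.

1. Some $\theta^*\in(0,1)$ satisfies $\mu_{\theta^*}-\epsilon=-A_{\theta^*}$. Informally, the lower constraint in (1) is active.
2. Let $y_-<y_+$ be the values of $\Lambda$ at which $g_{\theta^*}$ is truncated. The distribution function of $\Lambda$ under $H_0$ is Lipschitz near $y_-$ and $y_+$, and $\Pr_1[y_-<\Lambda<y_+]>0$.

In that case, put $\gamma_1=e^{y_-}\Pr_0[\Lambda<y_-]$ and $\gamma_2=\Pr_1[y_-<\Lambda<y_+]$, and define
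$$
\sigma^2=\operatorname{Var}_1(g_{\theta^*}),\qquad
\kappa=\frac{\gamma_2}{(1-\theta^*)^3\,\gamma_1(\gamma_1+\gamma_2)}.
$$
For a two-sided standard Brownian motion $\mathcal W$, let
$$\mathfrak m=\mathbb E\max_{z\in\mathbb R}\{\mathcal W(z)-z^2/2\}=0.99619\ldots$$
The numerical value is from [JLM10].

**Theorem 4 (Optimal sample size).** *Fix $f_0,f_1,\epsilon$. Let $\alpha,\beta\to0$ with $\log\alpha/\log\beta$ bounded away from $0$ and $\infty$, and put $L=\log(1/\alpha)$. Let $T^*$ be the infimum of $\mathbb E_1[T]$ over all $\epsilon$-edit-private tests with error rates $(\alpha,\beta)$. Then $R>0$ and*
$$T^*=\frac LR+O\big(\sqrt{L\log L}\big).$$
*In the regular case,*
$$
T^*=\frac LR+\Gamma L^{1/3}+O\big(L^{1/6}\log^2L\big),\qquad
\Gamma=\mathfrak m\Big(\frac{\sigma^4}{\kappa R^4}\Big)^{1/3}>0.
$$
*The expected sample size of EditSPRT has the same expansions. The symmetric statements hold under $H_0$, for the same test.*

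The proof is in Appendix A.3. Three remarks help to interpret the theorem.

*The rate.* The definitions give $\mathfrak R_\epsilon\le R\le\mathfrak R_{2\epsilon}$. Lemma 3 shows that $R$ is the best drift among scores with values in $[R-\epsilon,\epsilon]$. In the regular case the window $[-\epsilon,\epsilon]$ admits a strictly larger drift (Lemma 4), so the rate suggested by static add/remove privacy is unattainable.

*When privacy is free.* We have $R=D_{KL}(f_1\|f_0)$ exactly when $D_{KL}(f_1\|f_0)-\epsilon\le\Lambda\le\epsilon$ almost surely. Sufficiency is immediate from (1). For necessity, every bounded score satisfies
$$D_{KL}(f_1\|f_0)-\mathbb E_1g\ge\mathbb E_1\big[e^{g-\Lambda}-1-(g-\Lambda)\big],$$
so a maximizing sequence in (1) must converge to $\Lambda$ in probability.

*The cube root is specific to edits.* Under substitution, one can run Algorithm 1 with $F_t=\sum_{i\le t}g(x_i)$, where $g$ attains $\mathfrak R_\epsilon$, and similarly for $\tilde F_t$. The proofs of Theorems 1, 2(a) and 5 still apply, with $F_t$ in place of $V_t$. Wald's identity then gives $\mathbb E_1[T]\le L/\mathfrak R_\epsilon+O(\log L)$.

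**Error rates.** The parameters in (4) need no calibration by simulation. The proof is in Appendix A.4.

**Theorem 5 (Error rates).** *EditSPRT satisfies $\Pr_0[d=1]\le\alpha$ and $\Pr_1[d=0]\le\beta$.*

## 4 Numerical Results

We apply Theorem 4 to the two families used in [ZMC22]. All numbers come from closed forms, and we report no simulations. We have not optimized the logarithmic terms in Theorem 2. At conventional error rates they outweigh the cube-root term.

### 4.1 Testing on Bernoulli data

Let $f_0=\mathrm{Ber}(1-p)$ and $f_1=\mathrm{Ber}(p)$ with $1/2<p<1$. The best score with $g(1)-g(0)=s>0$ has drift
$$\rho(s)=ps-\log\big(p+(1-p)e^s\big).$$
This increases up to $s_0=2\log\frac p{1-p}$. The lower constraint in (1) reads $ps\le\epsilon$. It implies the upper constraint, because $g(1)<ps$ by Jensen's inequality. Therefore
$$R=\rho\big(\min\{\epsilon/p,\,s_0\}\big),\qquad\text{whereas}\qquad\mathfrak R_\epsilon=\rho\big(\min\{\epsilon,\,s_0\}\big).$$
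To first order, hiding participation at level $\epsilon$ costs the same as hiding an outcome at level $\epsilon/p$.

Suppose $\epsilon<ps_0$, and put $\bar p=(1-p)e^{\epsilon/p}/(p+(1-p)e^{\epsilon/p})$. At $\theta^*=1-\bar p/p$ we have $h_{\theta^*}=q_{\theta^*}=\mathrm{Ber}(\bar p)$ and $\Lambda(0)<y_-<\Lambda(1)<y_+$. The problem is therefore regular, with
$$\sigma^2=\frac{\epsilon^2(1-p)}{p},\qquad\kappa=\frac{p^2}{\bar p(1-\bar p)}.$$

| $p$ | $\epsilon$ | $\mathfrak R_\epsilon$ | $R$ | $\mathfrak R_{2\epsilon}$ | $\Gamma$ |
|---|---|---|---|---|---|
| 0.7 | 0.25 | 0.0932 | 0.1289 | 0.1722 | 1.1 |
| 0.7 | 0.5 | 0.1722 | 0.2278 | 0.2843 | 1.3 |
| 0.7 | 1 | 0.2843 | 0.3312 | 0.3389 | 1.9 |
| 0.6 | 0.1 | 0.0188 | 0.0300 | 0.0351 | 3.3 |
| 0.6 | 0.25 | 0.0424 | 0.0621 | 0.0693 | 4.3 |

*Table 1: The optimal rate $R$, the two substitution rates that enclose it, and the second-order constant $\Gamma$.*

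### 4.2 Testing on Gaussian data

Testing $N(0,1)$ against $N(\mu,1)$ is regular for every $\mu\ne0$ and every $\epsilon>0$. To see this, note that
$$\theta=\int\big(\lambda_\theta f_0-(1-\theta)f_1\big)_+\ge\int(\lambda_\theta f_0-f_1)_+.$$
Since $\Lambda$ is unbounded below, this forces $\lambda_\theta\to0$ as $\theta\to0$. The constant $C_\theta$ stays bounded, because $h_\theta\ge f_1/2$ for $\theta\le1/2$. Thus $A_\theta\to\infty$, while $\mu_\theta$ is bounded and continuous by (6) below.

The function $\epsilon-A_\theta-\mu_\theta$ therefore runs from $-\infty$ to $\epsilon$ on $(0,1]$, and so it has a zero. The second regularity condition holds because $\Lambda$ has a bounded positive density. The cube-root term is thus present for every Gaussian mean test.

## A Omitted Proofs

### A.1 Proof of privacy

**Lemma 1.** *For every $t\ge1$:*

*(a) $|F_t(x)-F_t(x')|\le\epsilon$ for all edit neighbors $x,x'$;*

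*(b) $F_t\ge V_t$;*

*(c) $\mathbb E_0e^{F_t}\le(t+1)^2$.*

*Proof.* Let $H_{j,k}$ be the expression in braces in (3), and let $J_j=\min_{0\le k\le t-j}H_{j,k}$.

(a) Let $x'$ be $x$ with entry $i$ deleted, and fix $\theta$. We have $\ell_s(x)=\ell_s(x')$ for $s<i$, and $\ell_s(x)=\ell_{s-1}(x')+g_\theta(x_i)$ for $s\ge i$. Since $-A_\theta\le g_\theta\le\epsilon$, every $s\ge0$ satisfies
$$M_s(x)\le M_s(x')+\epsilon,\qquad M_s(x')\le M_{s+1}(x)+A_\theta.$$
The first inequality gives $F_t(x)\le F_t(x')+\epsilon$ term by term.

For the reverse direction, take $j<t$ and $k\le t-j-1$. The terms $H_{j,k+1}$ and $H_{j+1,k}$ use the same $\theta=(j+k+1)/t>0$. The second inequality gives
$$H_{j,k+1}(x')\le M_{t-k}(x)+A_\theta+(k+1)(\epsilon-A_\theta)=H_{j+1,k}(x)+\epsilon.$$
Hence $J_j(x')\le J_{j+1}(x)+\epsilon$ for $j<t$. Also $J_t=0$ on every stream. Taking the maximum over $j$ gives $F_t(x')\le F_t(x)+\epsilon$.

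(b) We have $F_t\ge J_0$ and $H_{0,k}\ge B_{t,k}$.

(c) Taking $k=0$ gives $F_t\le\max_jM_t(j/t)$. Thus $e^{F_t}\le\sum_{j=0}^t\sum_{s=0}^te^{\ell_s(j/t)}$, and each summand has mean one under $H_0$. ∎

*Proof of Theorem 1.* Number the iterations of the loop $j=1,\dots,2N$. Let $G_j,w_j,\pi_j$ be the values computed in iteration $j$, and put $W_j=1+\sum_{i\le j}w_i$. All of these are deterministic functions of the stream.

The probability of no proposal in the first $j$ iterations is $\prod_{i\le j}W_{i-1}/W_i=1/W_j$. The probability of a proposal in iteration $j$ is therefore $w_j/(W_{j-1}W_j)=\pi_j$.

Now pass to a neighboring stream. By Lemma 1(a), each $G_j$ changes by at most $\epsilon$. So $\log w_j$ and $\log W_j$ change by at most $\epsilon/6$, and $\eta_j=\log\pi_j$ changes by at most $\epsilon/2$. The loop can end in three ways.

- *A confirmed proposal in iteration $j$* has log-probability $\eta_j+\log\psi(e^{G_j-\eta_j})$. Its partial derivatives in $G_j$ and $\eta_j$ are $\zeta$ and $1-\zeta$, where $\zeta=y\psi'(y)/\psi(y)$ at $y=e^{G_j-\eta_j}$. Since $\psi$ is increasing and concave with $\psi(0)=0$, we have $\zeta\in[0,1]$. The log-probability thus changes by at most $\epsilon$.

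- *An unconfirmed proposal in iteration $j$* has log-probability $\eta_j-\frac16\log(1+e^{G_j-\eta_j})$. This changes by at most $\frac\epsilon2+\frac16\cdot\frac{3\epsilon}2=\frac{3\epsilon}4$.

- *No proposal* has log-probability $-\log W_{2N}$. This changes by at most $\epsilon/6$.

The probability of reaching the fallback therefore changes by a factor of at most $e^{3\epsilon/4}$. A deletion removes at most one of the first $N$ entries and admits at most one, so the fallback count changes by at most $1$. The Laplace noise then contributes a factor of at most $e^{\epsilon/4}$ to either decision. Each output is a disjoint union of events whose probabilities change by a factor of at most $e^\epsilon$. ∎

### A.2 Proof of sample size

The lower bound rests on the following substitute for Wald's change of measure.

**Lemma 2.** *Let $\phi\ge0$ depend only on the first $t$ entries of the stream, and suppose that $\phi(x)\le e^\epsilon\phi(x')$ for all edit neighbors. Then*
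$$\mathbb E_1\big[\phi\,e^{-V_t}\big]\le(t+1)^2\,\mathbb E_0[\phi].$$

*Proof.* Since $e^{-V_t}\le\sum_ke^{-B_{t,k}}$, it suffices to show that $\mathbb E_1[\phi e^{-B_{t,k}}]\le(t+1)\mathbb E_0[\phi]$ for each $k$. Put $\theta=k/t$, and form all sums $\ell_s$ with this $\theta$. Let $Z=(Z_1,\dots,Z_t)$ be i.i.d. with density $h_\theta$.

*Insertions.* We first show that
$$\mathbb E_1\big[\phi\,e^{-B_{t,k}}\big]\le(t+1)\,\mathbb E\big[\phi(Z)e^{-\ell_t(Z)}\big].\tag{5}$$
For $k=0$ this is immediate, since $h_\theta=f_1$. For $k\ge1$, write $h_\theta=(1-\theta)f_1+\theta\nu$, where $\nu=(\lambda_\theta f_0-(1-\theta)f_1)_+/\theta$ is a density. On $\{\nu>0\}$ we have $g_\theta=-A_\theta$.

Generate $Z$ from this mixture, and let $\mathcal E$ be the event that exactly $k$ entries come from $\nu$. Since $k$ is a mode of $\mathrm{Bin}(t,k/t)$, we have $\Pr[\mathcal E]\ge1/(t+1)$. Given $\mathcal E$, the other $t-k$ entries are i.i.d. with density $f_1$. Extend them by independent draws from $f_1$ to a stream $X$, whose conditional law is $\Pr_1$.

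Inserting the $k$ entries from $\nu$ into $X$ gives a stream that begins with $Z$. Hence
$$\phi(X)\le e^{k\epsilon}\phi(Z),\qquad B_{t,k}(X)=\ell_t(Z)+k\epsilon.$$
It follows that $\phi(X)e^{-B_{t,k}(X)}\le\phi(Z)e^{-\ell_t(Z)}$ on $\mathcal E$. Taking expectations given $\mathcal E$ proves (5).

*Deletions.* Extend $Z$ to a stream by independent draws from $f_0$, which does not affect $\phi(Z)$. Independently keep each of $Z_1,\dots,Z_t$ with probability $q_\theta(Z_i)/(C_\theta h_\theta(Z_i))$, and delete it otherwise. Let $m$ be the number kept and $Y$ the resulting stream. An entry can be deleted only where $g_\theta=\epsilon$. Hence
$$\phi(Z)\le e^{(t-m)\epsilon}\phi(Y),\qquad\ell_t(Z)=\ell_m(Y)+(t-m)\epsilon,$$
and so $\phi(Z)e^{-\ell_t(Z)}\le\phi(Y)e^{-\ell_m(Y)}$.

This procedure is rejection sampling. Given $m$, the first $m$ entries of $Y$ are i.i.d. with density $q_\theta=e^{g_\theta}f_0$, and the remaining entries are independent draws from $f_0$. Therefore $\mathbb E[\phi(Y)e^{-\ell_m(Y)}\mid m]=\mathbb E_0[\phi]$. Together with (5), this proves the lemma. ∎

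*Proof of Theorem 2.* (a) Fix a stream. Since $\pi_j\le\min\{1,w_j\}$, an unconfirmed proposal in iteration $j$ has probability
$$\pi_j(1+e^{G_j}/\pi_j)^{-1/6}\le\pi_j^{7/6}e^{-G_j/6}\le w_je^{-G_j/6}=N^{-2}.$$
The total over all iterations is at most $2/N$.

Let $\tau=\tau(b+18\log N)$, and suppose $\tau<N$. By Lemma 1(b), the iteration $j$ with $(t,d)=(\tau,1)$ has $G_j\ge18\log N$, and so $w_j\ge N$. The probability of no proposal by then is $1/W_j\le1/N$.

Thus $T>\tau$ has probability at most $3/N$ on every stream. Since $T\le N$, we get $\mathbb E[T\mid x]\le\tau+3$. Finally, $b+18\log N=\log(1/\alpha)+21\log N$.

(b) Let $\phi_t(x)=\Pr[T'=t,\ d'=1\mid x]$. On $\{t<\tau(u)\}$ we have $V_t<u$ and $t+1\le N$. Lemma 2 gives
$$
\Pr_1[T'<\tau(u),\ d'=1]\le e^u\sum_{t<N}\mathbb E_1\big[\phi_te^{-V_t}\big]\le e^uN^2\sum_{t<N}\mathbb E_0[\phi_t]\le e^uN^2\alpha'.
$$
For $u=\log(1/\alpha')-3\log N$, it follows that $\Pr_1[T'<\tau(u)]\le1/N+\beta'$. Now take expectations in $T'\ge\tau(u)-N\,\mathbf 1\{T'<\tau(u)\}$.

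The statements under $H_0$ follow in the same way. ∎

### A.3 Proof of the asymptotic expansion

We have $C_\theta\ge1$ and $h_\theta/f_0\ge\max\{(1-\theta)e^\Lambda,\theta\}\ge\frac12\min\{e^\Lambda,1\}$. Hence, for every $\theta$,
$$|g_\theta|\le\epsilon+\log2+\Lambda^-,\qquad\text{where}\quad\mathbb E_1e^{\Lambda^-}\le1+\mathbb E_1e^{-\Lambda}=2.\tag{6}$$
In particular, $\mu_\theta$ is bounded, and it is continuous on $(0,1]$ by dominated convergence. Define
$$r(\theta)=(1-\theta)\mu_\theta+\theta(\epsilon-A_\theta),\qquad\text{so that}\qquad\mathbb E_1B_{t,k}=t\,r(k/t).$$

**Lemma 3.**

*(a) The function $r$ is convex and continuously differentiable on $(0,1]$, with $r'(\theta)=\epsilon-A_\theta-\mu_\theta\le\epsilon$. Its tangent lines lie below it on all of $[0,1]$.*

*(b) We have $r\ge R$ on $[0,1]$, and $R\le\min_kr(k/t)\le R+\epsilon/t$ for every $t$. If $r'(\theta^*)=0$, then $r(\theta^*)=\mu_{\theta^*}=R$.*

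*(c) We have $R\ge\frac78v\min\{v,\epsilon\}$. Moreover, $R$ is the supremum of the drifts of scores with values in $[R-\epsilon,\epsilon]$.*

*Proof.* (a) Let $g$ be a score with $-A\le g\le\epsilon$, where $A$ is finite. The nonnegative function $h_\theta-q_\theta/C_\theta$ vanishes unless $g_\theta=\epsilon\ge g$. Using this and $y\le e^y-1$, we get
$$\int(g-g_\theta)h_\theta\le\frac1{C_\theta}\int(g-g_\theta)q_\theta\le\frac{\mathbb E_0e^g-1}{C_\theta}\le0.$$
The mixture representation in Lemma 2 gives $\int g_\theta h_\theta=r(\theta)-\theta\epsilon$ and $\int gh_\theta\ge(1-\theta)\mathbb E_1g-\theta A$. Hence
$$r(\theta)\ge(1-\theta)\,\mathbb E_1g+\theta(\epsilon-A)\qquad\text{for all }\theta\in[0,1].\tag{7}$$
For $\theta_0>0$, the choice $g=g_{\theta_0}$ gives a supporting line at $\theta_0$ with slope $\epsilon-A_{\theta_0}-\mu_{\theta_0}$. This slope is continuous in $\theta_0$ and equals $\epsilon$ at $\theta_0=1$. This proves (a).

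(b) If $g$ is feasible in (1), then (7) with $A=\epsilon-\mathbb E_1g$ gives $r\ge\mathbb E_1g$. Hence $r\ge R$.

If $r'(\theta^*)=0$, then $g_{\theta^*}$ is feasible in (1), so $r(\theta^*)=\mu_{\theta^*}\le R$ and equality holds. If $r'$ has no zero, then $r'>0$ on $(0,1]$, and every $g_\theta$ with $\theta>0$ is feasible. In that case $r(\theta)\le(1-\theta)R+\theta\epsilon$, which tends to $R$ as $\theta\to0$.

In both cases $\inf_{(0,1]}r=R$. Since $r'\le\epsilon$, rounding $\theta$ up to a multiple of $1/t$ increases $r$ by at most $\epsilon/t$.

(c) Put $s=\min\{v,\epsilon\}$. The score $s\mathbf 1\{\Lambda>0\}-\log\mathbb E_0e^{s\mathbf 1\{\Lambda>0\}}$ is feasible in (1). By Hoeffding's lemma, its drift is at least $sv-s^2/8\ge\frac78sv$.

For the last claim, apply (7) with $A=\epsilon-R$, either at a zero of $r'$ or, if there is none, as $\theta\to0$. This shows that scores with values in $[R-\epsilon,\epsilon]$ have drift at most $R$. Conversely, the formulas for $r$ and $r'$ give
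$$\epsilon-A_\theta=r(\theta)+(1-\theta)r'(\theta),\qquad\mu_\theta=r(\theta)-\theta r'(\theta).\tag{8}$$
For the same choices of $\theta$, these show that $g_\theta\ge R-\epsilon$ and that $\mu_\theta$ equals or tends to $R$. ∎

**Lemma 4.** *In the regular case, as $\theta\to\theta^*$,*
$$\|g_\theta-g_{\theta^*}\|_\infty=O(|\theta-\theta^*|),\qquad r(\theta)=R+\tfrac\kappa2(\theta-\theta^*)^2+O(|\theta-\theta^*|^3).$$
*There is $c_0>0$ such that $r(\theta)\ge R+c_0(\theta-\theta^*)^2$ on $[0,1]$. Also $\sigma>0$, and some score with values in $[-\epsilon,\epsilon]$ has drift larger than $R$.*

*Proof.* Write $g_\theta=\min\{\max\{\Lambda,y\}+c,\ \epsilon\}$, where $e^y=\lambda_\theta/(1-\theta)$ and $e^c=C_\theta(1-\theta)$. The truncation points are $y$ and $\epsilon-c$, and $A_\theta=-(y+c)$. The pair $(y,c)$ solves
$$\mathbb E_0e^{\max\{\Lambda,y\}}=\frac1{1-\theta},\qquad\mathbb E_0e^{\min\{\max\{\Lambda,y\}+c,\ \epsilon\}}=1.$$

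Regard $\gamma_1$ and $\gamma_2$ as functions of $(y,c)$. By regularity they are Lipschitz near the solution at $\theta^*$, and $\gamma_2>0$ there. The first equation gives $\gamma_1\ge\theta/(1-\theta)>0$.

The first left-hand side has $y$-derivative $\gamma_1$. The second has gradient $e^c(\gamma_1,\gamma_1+\gamma_2)$ in $(y,c)$. By the implicit function theorem, $y$ and $c$ are continuously differentiable near $\theta^*$, which gives the bound on $\|g_\theta-g_{\theta^*}\|_\infty$. Their derivatives satisfy
$$y'=\frac1{(1-\theta)^2\gamma_1},\qquad(y+c)'=\frac{\gamma_2}{\gamma_1+\gamma_2}\,y'.$$

The first identity in (8) now shows that $r'$ is differentiable, with $(1-\theta)r''=(y+c)'$. So $r''$ is Lipschitz near $\theta^*$ and $r''(\theta^*)=\kappa>0$. This proves the Taylor expansion. The global quadratic bound follows from the expansion and Lemma 3(a).

A constant score cannot have drift $R>0$, so $\sigma>0$. Finally, for $\theta$ slightly below $\theta^*$ we have $A_\theta<\epsilon$ and $r'(\theta)<0$. Then $\mu_\theta>R$ by (8). ∎

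We will also use the following theorem of [KMT76]. Let $D_s$ be the partial sums of bounded i.i.d. variables with mean zero and variance $\sigma^2>0$. On an enlarged probability space there are a Brownian motion $\mathcal W$ and constants $c_1,c_2,c_3>0$, depending only on the law of the summands, such that
$$\Pr\Big[\max_{s\le N}|D_s-\sigma\mathcal W(s)|>c_1\log N+z\Big]\le c_2e^{-c_3z}\qquad\text{for all }z>0.$$

*Proof of Theorem 4.* Put $n=L/R$. By (4) and Lemma 3(c), we have $14n\le N=O(n)$ and $N\beta\to0$. By Theorems 1, 2 and 5, it suffices to prove the two expansions for $\mathbb E_1[\tau(u)]$ when $u=L+O(\log L)$. We work under $H_1$. Below, "with high probability" means with probability $1-O(n^{-2})$.

*Step 1: the first-order term.* By (6), Bernstein's inequality applies to sums of $g_\theta$ with constants independent of $\theta$. A union bound over the $O(n^2)$ pairs $k\le t\le N$ shows that, with high probability,
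$$B_{t,k}=t\,r(k/t)+O\big(\sqrt{n\log n}\big)\qquad\text{for all such pairs}.\tag{9}$$
By Lemma 3(b), $V_t=tR+O(\sqrt{n\log n})$ for all $t\le N$. Hence $\tau(u)=n+O(\sqrt{n\log n})$ with high probability. Since $\tau(u)\le N$, the first expansion follows.

*Step 2: locating the minimum in (2).* Assume regularity from now on. Let $\omega=1-\theta^*$, and let $\mathcal T$ be the set of integers $t$ with $|t-n|\le\sqrt n\log n$. For $t\in\mathcal T$ and $k\le t$, write
$$s=t-k,\qquad z=s-\omega t=t(\theta^*-k/t).$$
By (9) and Lemma 4, every minimizing $k$ has $k/t-\theta^*=o(1)$. We may therefore restrict $k/t$ to a fixed neighborhood of $\theta^*$ on which the local estimates of Lemma 4 hold.

With high probability, the following three bounds hold simultaneously for all such $t$ and $k$.

- By the theorem of [KMT76], $\ell_s(\theta^*)-sR=\sigma\mathcal W(s)+O(\log n)$.
- By Hoeffding's inequality and Lemma 4, the centered sum of $g_{k/t}-g_{\theta^*}$ over the first $s$ entries is $O(|z|\sqrt{\log n/n})$.
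- By Gaussian tail bounds and the reflection principle, $|\mathcal W(s')-\mathcal W(s'')|=O(\sqrt{(1+|s'-s''|)\log n})$ for all real $s',s''\in[0,N]$.

The first two bounds give
$$B_{t,k}=t\,r(k/t)+\sigma\mathcal W(s)+O\big(\log n+|z|\sqrt{\log n/n}\big).\tag{10}$$
Combining this with the third bound and Lemma 4, we get
$$B_{t,k}-tR-\sigma\mathcal W(\omega t)\ge c_0z^2/t-O\big(\log n+\sqrt{|z|\log n}\big).$$
The left side is $O(\log n)$ when $|z|\le1$. So for large $n$, every minimizer has $|z|\le n^{2/3}\log n$. In particular, it lies in the range $|s-\omega n|\le2n^{2/3}\log n$, which does not depend on $t$.

*Step 3: the parabola.* On that range, uniformly in $t\in\mathcal T$, Lemma 4 gives
$$t\,r(k/t)=tR+\frac{\kappa z^2}{2t}+O(\log^3n)=tR+\frac{\kappa(s-\omega n)^2}{2n}+O(n^{1/6}\log^2n).$$
The error in (10) is also $O(n^{1/6}\log^2n)$ there. Allowing real values of $s$ changes the minimum by $O(\sqrt{\log n})$.

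Extend $\mathcal W$ to a two-sided Brownian motion, and define
$$\xi=\min_{y\in\mathbb R}\Big\{\sigma\mathcal W(\omega n+y)+\frac{\kappa y^2}{2n}\Big\}.$$
The minimizer of $\mathcal W(y)+y^2/2$ lies outside $[-y_0,y_0]$ only if $\mathcal W(y)\le-y_0^2/4-y_0|y|/4$ for some $y$. This event has probability at most $2e^{-y_0^3/8}$. By Brownian scaling, with $y_0$ of order $\log n$, the minimum defining $\xi$ is attained in $|y|\le2n^{2/3}\log n$ with high probability. We conclude that, with high probability,
$$V_t=tR+\xi+O(n^{1/6}\log^2n)\qquad\text{for all }t\in\mathcal T.\tag{11}$$

*Step 4: the passage time.* By Step 1, with high probability both $\tau(u)$ and $\tau(u)-1$ lie in $\mathcal T$, and $V_{\tau(u)-1}<u\le V_{\tau(u)}$. Then (11) gives
$$\tau(u)=n-\xi/R+O(n^{1/6}\log^2n).$$
By scaling and symmetry, $\xi-\sigma\mathcal W(\omega n)$ has the law of
$$-(\sigma^4n/\kappa)^{1/3}\max_y\{\mathcal W(y)-y^2/2\}.$$
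This maximum has mean $\mathfrak m$ and a finite second moment [JLM10]. Hence $\mathbb E\xi=-\mathfrak m(\sigma^4n/\kappa)^{1/3}$ and $\mathbb E\xi^2=O(n)$.

By $\tau(u)\le N$ and the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the expectation. Therefore
$$\mathbb E_1[\tau(u)]=n+\frac{\mathfrak m}R\Big(\frac{\sigma^4n}\kappa\Big)^{1/3}+O(n^{1/6}\log^2n).$$
Substituting $n=L/R$ gives the second expansion. Exchanging the hypotheses gives the statements under $H_0$. ∎

### A.4 Proof of error rate

*Proof of Theorem 5.* By concavity, $\psi(y)\le y/6$. On a given stream, a confirmed proposal with $d=1$ at time $t$ therefore has probability at most $e^{F_t-b}/6$. By Lemma 1(c) and $N\ge2$, the total probability of these events under $H_0$ is at most
$$\tfrac16N(N+1)^2e^{-b}\le\tfrac12N^3e^{-b}=\alpha/2.$$

The fallback rule errs under $H_0$ only if the count exceeds its mean by at least $Nv/4$, or the Laplace noise is at least $Nv/4$. We bound the probability of this event without conditioning on whether the fallback is reached. By Hoeffding's inequality and (4), it is at most
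$$e^{-Nv^2/8}+\tfrac12e^{-\epsilon Nv/16}\le2e^{-Nv\min\{v,\epsilon\}/16}\le\alpha/2.$$
Adding the two contributions gives $\Pr_0[d=1]\le\alpha$. The same argument with $\tilde F_t$ and $a$ gives $\Pr_1[d=0]\le\beta$. ∎
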